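\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Rapid mixing for decomposable graphical models\\ by regrowing junction subtrees in parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian structure learning for decomposable graphical models relies on Markov chain samplers whose convergence has been assessed by simulation. This work gives a sampler that provably mixes in polynomial time on the hyper-inverse Wishart posterior, with no bound on the treewidth and no faithfulness assumption. First, we show that whenever a decomposable graph omits a true edge, joining some vertex to all others increases the Gaussian likelihood by a definite amount. Second, we construct an exact, rejection-free sampler that regrows the junction subtree of a vertex along all branches in parallel. Under a signal strength condition and a sufficient edge penalty, its relaxation time is at most $4p(d+1)$ for every decomposable true graph with $p$ vertices and maximum degree $d$. The dimension may far exceed the sample size when the true graph has small components. We also exhibit posteriors on which this sampler has linear relaxation time while the Giudici--Green and Green--Thomas samplers need exponential time. Finally, the threshold ``sample size of order $p$ times the edge penalty'' cannot be lowered for any sampler that updates one vertex at a time.
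\end{abstract}

\section{Introduction}
In a Gaussian graphical model, the missing edges of a graph $G$ on $\cV=\{1,\dots,p\}$ mark the zeros of the precision matrix of $Y=(Y_1,\dots,Y_p)$. When $G$ is decomposable and the prior is hyper Markov, the marginal likelihood is available in closed form \citep{DL93}, as
\begin{equation}\label{eq:csf}
f(G)=\frac{\prod_{C\in\mathsf{cl}(G)}f(C)}{\prod_{S\in\mathsf{sep}(G)}f(S)}.
\end{equation}
The products run over the maximal cliques and the separators of $G$. What remains difficult is to explore the posterior over graphs.

Samplers for this posterior have used progressively larger moves. \citet{GG99} change one edge. \citet{GT13} connect or disconnect two complete sets in a junction tree. \citet{OPR22} build junction trees one vertex at a time. \citet{E22} treats each vertex as a subtree grown by a random walk, and expands or contracts that subtree by one layer, in all directions at once. His parallel sampler performs well in simulations, although its stationary law is not determined there.

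We know of no published polynomial bound on the mixing time of any of these samplers for the Gaussian posterior. Such bounds exist for variable selection \citep{YWJ16}, and for equivalence classes of directed graphs under a condition akin to strong faithfulness \citep{ZC23}. For decomposable graphs, the closest result is due to \citet{AW08}. They prove that single-edge greedy search ends at an inclusion-optimal graph when $p$ is fixed, the sample size tends to infinity, and the distribution is faithful to an undirected graph. They also give a four-variable example, with a hidden variable, in which the search fails. Decomposability is the obstacle: an important edge may be addable only after many other edges, none of which improves the fit.

Our first contribution (Sec.~\ref{sec:updates}) shows that Elmasri's subtree updates remove this obstacle once they are carried to the end of the junction tree. For every covariance matrix, and every decomposable graph that omits a true edge, some vertex gains a definite amount of likelihood by being joined to all others.

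Our second and main contribution is a sampler built on this inequality (Sec.~\ref{sec:sampler}), with a proof of rapid mixing (Sec.~\ref{sec:upper}). Let $\lambda$ be the penalty per edge in the log-posterior, large enough to dominate the noise. For a well-conditioned decomposable model of bounded degree, with partial correlations bounded away from zero on the edges, $n\gtrsim\lambda p$ observations give a relaxation time of the optimal order $p$. The general result covers every decomposable true graph, including those with cliques of size proportional to $p$. If the true components have at most $m$ vertices, the condition on $n$ involves $m$ in place of $p$. If the true graph is not decomposable, the sampler reaches one of its minimal triangulations in polynomial time.

Two lower bounds complete the picture (Sec.~\ref{sec:lower}). Under the same hypotheses, samplers with short moves can need exponential time. Below $n\asymp\lambda p$, so can every sampler that changes the edges of one vertex at a time.

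\section{Decomposable graphs and junction trees}
We follow \citet{L96}, and identify a graph with its edge set. A graph is \emph{decomposable} if every cycle of length at least four has a chord. Equivalently, its maximal cliques can be arranged in a \emph{junction tree}, in which the cliques containing any vertex $v$ form a subtree $T_v$. The separators are the intersections of adjacent cliques, counted with multiplicity and possibly empty.

We write $\omega(G)$ for the largest clique size, $G_U$ for the subgraph induced by $U$, and $G^v$ for $G$ with $v$ joined to all other vertices. If $G$ is decomposable, so are $G_U$ and $G^v$. A \emph{minimal triangulation} of a graph is an inclusion-minimal decomposable supergraph. We use two standard facts \citep{FL89,L96,GG99}.
\begin{itemize}
\item[(F1)] If $G\subset G'$ are decomposable, the edges of $G'\setminus G$ can be added to $G$ one at a time, with every intermediate graph decomposable.
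\item[(F2)] Let $G$ and $G+uv$ be decomposable, where $uv\notin G$, and let $S$ be the set of common neighbors of $u$ and $v$. Then $S$ separates $u$ from $v$ in $G$, and $S\cup\{u,v\}$ is the only maximal clique of $G+uv$ containing $uv$. For any positive set function $f$ with $f(\emptyset)=1$, the product \eqref{eq:csf} satisfies
\[
\frac{f(G+uv)}{f(G)}=\frac{f(S\cup\{u,v\})\,f(S)}{f(S\cup\{u\})\,f(S\cup\{v\})}.
\]
\end{itemize}

Let $\Psi$ be a positive definite matrix indexed by the vertices of a decomposable $G$. Define
\begin{equation}\label{eq:dev}
\dev_\Psi(G)=\sum_{C\in\mathsf{cl}(G)}\log\det\Psi_C-\sum_{S\in\mathsf{sep}(G)}\log\det\Psi_S
=\min_K\{\tr(K\Psi-I)-\log\det K\},
\end{equation}
where $K$ ranges over positive definite matrices with $K_{uv}=0$ for all non-adjacent $u\ne v$. The second equality is the closed form of the Gaussian maximum likelihood estimate \citep[Sec.~5.3]{L96}. Put $\ell(x)=-\log(1-x^2)$. By (F2),
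\begin{equation}\label{eq:devstep}
\dev_\Psi(G)-\dev_\Psi(G+uv)=\ell(x),
\end{equation}
where $x$ is the partial correlation of $u$ and $v$ given $S$ under $\Psi$.

\section{Decomposable graph updates}\label{sec:updates}
Fix a vertex $v$ of a decomposable graph $G$, and let $H=G_{\cV\setminus\{v\}}$. We call the connected components of $H$ the \emph{branches} at $v$. A subset $X$ of a branch $D$ is \emph{admissible} if adding $v$ to $H_D$ with neighborhood $X$ gives a decomposable graph. These are the convex sets of \citet{FJ86}. Every cycle through $v$ lies in $D\cup\{v\}$ for a single branch $D$. Hence a neighborhood for $v$ yields a decomposable graph exactly when its intersection with each branch is admissible.

For an admissible $X\subseteq D$, let
\[
\cN(X)=\{u\in D\setminus X: X\cup\{u\}\text{ admissible}\},\qquad
\cL(X)=\{u\in X: X\setminus\{u\}\text{ admissible}\}.
\]
These are one-edge counterparts of the neighboring and leaf cliques of $T_v$ in \citet{E22}. Both $\emptyset$ and $D$ are admissible, so (F1) gives $\cN(X)\neq\emptyset$ unless $X=D$, and $\cL(X)\ne\emptyset$ unless $X=\emptyset$. Growth therefore never stalls. Continued in any order along every branch, it ends at $G^v$. The next theorem shows that these end points suffice to detect any omitted edge.

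\begin{theorem}\label{thm:hub}
Let $\Psi$ be positive definite with inverse $\Omega$, and let
\[
L=\max_v\sum_w|\Omega_{wv}|\,(\Psi_{ww}/\Omega_{vv})^{1/2}.
\]
Let $u\neq v$ be non-adjacent in a decomposable graph $G$, and put $\rho=-\Omega_{uv}/(\Omega_{uu}\Omega_{vv})^{1/2}$. Then some vertex $w$ satisfies
\[
\dev_\Psi(G)-\dev_\Psi(G^w)\ \ge\ \frac{\rho^2}{2L^2}.
\]
\end{theorem}

\begin{proof}
Let $K$ attain the minimum in \eqref{eq:dev}. Put $Q=\Psi^{1/2}K\Psi^{1/2}$ and $h(x)=x-1-\log x$. The objective in \eqref{eq:dev} equals $\tr h(Q)+\log\det\Psi$. Since $h\ge0$, the formula $\|x\|_h^2=x^\top h(Q)x$ defines a seminorm.

Fix $w$, and consider the unit vector $s=s_w=\Psi^{1/2}e_w/\Psi_{ww}^{1/2}$ and the positive definite matrix
\begin{equation}\label{eq:bfgs}
Q'=(I-ss^\top)Q(I-ss^\top)+ss^\top .
\end{equation}
The difference $Q'-Q$ has the form $sy^\top+ys^\top$. So $\Psi^{-1/2}Q'\Psi^{-1/2}$ differs from $K$ only in row and column $w$, and is feasible for $G^w$. We have $\tr Q'=\tr Q-s^\top Qs+1$, and $\det Q'=(s^\top Q^{-1}s)\det Q$ by the cofactor formula. Therefore
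\begin{equation}\label{eq:gain}
\dev_\Psi(G)-\dev_\Psi(G^w)\ \ge\ s^\top Qs-1+\log(s^\top Q^{-1}s)\ \ge\ \|s_w\|_h^2 .
\end{equation}
The last step is Jensen's inequality in an eigenbasis of $Q$.

Now consider the unit vectors $t_v=\Psi^{-1/2}e_v/\Omega_{vv}^{1/2}$ and $t_u$, defined likewise. Since $t_v=\sum_w\Omega_{wv}(\Psi_{ww}/\Omega_{vv})^{1/2}s_w$, we have
\begin{equation}\label{eq:tri}
\max(\|t_u\|_h,\|t_v\|_h)\le L\max_w\|s_w\|_h .
\end{equation}
Moreover $t_u^\top t_v=-\rho$, while $t_u^\top Qt_v=0$ because $K_{uv}=0$. Thus $x_\pm=(t_u\pm t_v)/\sqrt2$ have squared lengths $1\mp\rho$, and $x_+^\top Qx_+=x_-^\top Qx_-=:b$. By Jensen's inequality for the convex function $h$,
\begin{align*}
\|t_u\|_h^2+\|t_v\|_h^2=\|x_+\|_h^2+\|x_-\|_h^2
&\ge(1-\rho)\,h\Big(\frac b{1-\rho}\Big)+(1+\rho)\,h\Big(\frac b{1+\rho}\Big)\\
&=2h(b)+(1-\rho)\log(1-\rho)+(1+\rho)\log(1+\rho)\ \ge\ \rho^2 .
\end{align*}
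Together with \eqref{eq:gain} and \eqref{eq:tri}, this proves the claim.
\end{proof}

The map \eqref{eq:bfgs} is the BFGS update along a coordinate direction, studied as a matrix inversion method by \citet{GR17}. The potential $\tr Q-\log\det Q$ is that of \citet{BN89}. The vertex $w$ need not be an endpoint of the omitted edge, and only the partial correlation given \emph{all} other variables enters the bound. This is why faithfulness is not needed.

\section{Parallel sampler}\label{sec:sampler}
\subsection{Prior and posterior probabilities}
Let $y_1,\dots,y_n\in\mathbb R^p$ be the data, and set $\hS=n^{-1}(I+\sum_iy_iy_i^\top)$. Given $G$, we use the hyper-inverse Wishart prior with identity scale and a fixed $\delta\ge1$ degrees of freedom, as in \citet{E22}. Up to a factor not depending on $G$, the marginal likelihood is \eqref{eq:csf} with
\begin{equation}\label{eq:ml}
f(A)=\det(n\hS_A)^{-(n+\delta+|A|-1)/2}\prod_{i=0}^{|A|-1}\frac{\Gamma\{(n+\delta+i)/2\}}{\Gamma\{(\delta+i)/2\}} .
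\end{equation}
For $\theta\ge0$ and $2\le m\le p$, the posterior on decomposable graphs is
\[
\pi(G)\propto f(G)\,e^{-\theta|G|}\,\mathbf 1\{\omega(G)\le m\}.
\]
The choice $m=p$ imposes no restriction, and $\theta=0$ then gives the uniform graph prior. By (F2), adding an edge $uv$ with common neighbors $S$ multiplies $\pi$ by
\[
B(u,v\mid S)=e^{-\theta}\,\frac{f(S\cup\{u,v\})\,f(S)}{f(S\cup\{u\})\,f(S\cup\{v\})}\,\mathbf 1\{|S|+2\le m\}.
\]

\subsection{Regrowing a subtree}
\noindent\textbf{Algorithm 1 (one step of the regrowth sampler).} Draw $v$ uniformly from $\cV$. Do the following independently, and in parallel, for every branch $D$ at $v$. Let $k=|D|$, and let $X_j$ be the current set of neighbors of $v$ in $D$, where $j$ is its size.
\begin{enumerate}
\item \emph{Grow.} For $i=j+1,\dots,k$, form $X_i$ by adding to $X_{i-1}$ a uniform element of $\cN(X_{i-1})$.
\item \emph{Peel.} For $i=j,\dots,1$, form $X_{i-1}$ by removing from $X_i$ a uniform element of $\cL(X_i)$.
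\item \emph{Weigh.} Let $\{u_i\}=X_i\setminus X_{i-1}$, and let $S_i$ be the set of neighbors of $u_i$ in $X_{i-1}$. Put $W_0=1$ and
\begin{equation}\label{eq:W}
W_i=W_{i-1}\,B(u_i,v\mid S_i)\,\frac{|\cN(X_{i-1})|}{|\cL(X_i)|},\qquad i=1,\dots,k.
\end{equation}
\item \emph{Select.} Draw $i\in\{0,\dots,k\}$ with probability proportional to $W_i$, and make $X_i$ the set of neighbors of $v$ in $D$.
\end{enumerate}

Denote the transition kernel by $P$. Let $\sigma$ collect $v$, the graph $H=G_{\cV\setminus\{v\}}$, and the sequences $\emptyset=X_0\subset\dots\subset X_k=D$ of all branches.

\begin{proposition}\label{prop:gibbs}
If $G\sim\pi$, step 4 draws from the conditional law of $G$ given $\sigma$. Hence $P$ is reversible with respect to $\pi$ and positive semidefinite.
\end{proposition}

\begin{proof}
Started from $X_j$, steps 1 and 2 produce a given sequence through $X_j$ with probability
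\[
q_j=\prod_{i=1}^{j}|\cL(X_i)|^{-1}\prod_{i=j+1}^{k}|\cN(X_{i-1})|^{-1},
\qquad\text{so that}\qquad \frac{q_j}{q_{j-1}}=\frac{|\cN(X_{j-1})|}{|\cL(X_j)|}.
\]
A graph compatible with $\sigma$ is specified by one index $j_D$ per branch. Raising that index from $i-1$ to $i$ multiplies $\pi$ by $B(u_i,v\mid S_i)$, whatever the other indices are. So, given $\sigma$, the joint probability $\pi(G)p^{-1}\prod_Dq_{j_D}$ is proportional to $\prod_DW_{j_D}$. This proves the first claim. It follows that $\langle\phi,P\psi\rangle_\pi=\E[\E\{\phi(G)\mid\sigma\}\E\{\psi(G)\mid\sigma\}]$, which is a symmetric and positive semidefinite form.
\end{proof}

The construction is an instance of generalized hit-and-run \citep{AD07}, in the spirit of the windows of \citet{N94}.

\subsection{Computational considerations}
Steps 1 and 2 do not involve the data, and need $O(p^2)$ decomposability tests in total. Step 3 evaluates at most $p-1$ single-edge posterior ratios, which can be computed simultaneously. A step therefore takes polynomial time whatever the clique sizes. The sampler needs no tuning, no preliminary estimate of the graph, and no count of junction trees.

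\section{Mixing of the new sampler}
\subsection{Gaussian graphical model setup}
Let the data be independent draws from $N_p(0,\Sigma)$, in units such that all variances are at most one. Write $\rho_{uv|S}$ and $r_{uv|S}$ for the partial correlations under $\Sigma$ and $\hS$. The true graph $G^*$ has an edge $uv$ when $(\Sigma^{-1})_{uv}\ne0$, and it need not be decomposable. We assume that its components have at most $m$ vertices, which is automatic when $m=p$. The bounds involve four quantities:
\begin{itemize}
\item $d$, the maximum degree of $G^*$;
\item $\gamma>0$, the smallest eigenvalue of $\Sigma$;
\item $\beta$, the minimum of $|\rho_{uv|\cV\setminus\{u,v\}}|$ over $uv\in G^*$, with $\beta=1$ if $G^*$ is empty;
\item $M=\max_{|A|\le m}\|(\Sigma_A)^{-1}\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum.
\end{itemize}
The total penalty per edge is $\lambda=\theta+\frac12\log n$. It has to dominate the chance gain from a false edge. For a constant $\kappa$, either of the following conditions will do:
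\begin{align*}
&\text{(A)}\qquad\lambda\ge\kappa\{m\log p+\log(1/\gamma)\};\\
&\text{(B)}\qquad\lambda\ge\kappa M^4\log p\quad\text{and}\quad n\ge\kappa M^2m^2\log p .
\end{align*}
Condition (A) can be met for every $\Sigma$. Penalties of comparable or greater strength are used to prove strong selection consistency by \citet{LC21} and \citet{NPM21}.

Condition (B) allows $\lambda\asymp\log p$ when $M$ is bounded. It then also covers the uniform graph prior, once $n$ exceeds a fixed power of $p$. For example, $M$ is bounded for autoregressive models of bounded lag with eigenvalues bounded above and below. Indeed, $(\Sigma_A)^{-1}$ is then a Schur complement of a banded matrix, and inverses of well-conditioned banded matrices decay exponentially \citep{DMS84}.

\subsection{Rapid mixing}\label{sec:upper}
The \emph{relaxation time} is the reciprocal of the spectral gap. Put $\Delta=d+1$ if $m=p$, and $\Delta=m$ otherwise.

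\begin{theorem}\label{thm:main}
There is a constant $\kappa$, depending only on $\delta$, with the following property. Suppose that (A) or (B) holds, and that
\begin{equation}\label{eq:n}
n\ \ge\ \kappa\,\frac{\lambda\,m\,(d+1)}{\gamma^2\beta^2}.
\end{equation}
For $\zeta\in(0,1)$, let $t_\zeta=4p\Delta\{np\log(4/\gamma)+\log(1/\zeta)\}$. With probability at least $1-2p^{-2}$ over the data, the following hold.
\begin{itemize}
\item[(I)] If $G^*$ is decomposable, the relaxation time of the regrowth sampler is at most $4p\Delta$. From every initial graph $G$, $\|P^t(G,\cdot)-\pi\|_{\rm TV}\le\zeta$ for all $t\ge t_\zeta$.
\item[(II)] For any $G^*$, the set $\cM$ of its minimal triangulations has $\pi(\cM)\ge1-1/p$. From every initial graph, the sampler visits $\cM$ within $\lceil t_\zeta\rceil$ steps with probability at least $1-\zeta$.
\end{itemize}
\end{theorem}

The proof is in Supplementary Material (SM) Section~\ref{sm:upper}. Concentration on $\cM$ was established under different hypotheses by \citet{NPM21}; here it is a by-product of the bounds on running time.

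In the general case $m=p$, the graph $G^*$ is arbitrary, and polynomially many observations suffice whenever $1/\beta$ and $1/\gamma$ are polynomial in $p$. For bounded $d$, the relaxation time is optimal up to a constant among samplers that update one uniformly chosen vertex. To see this, note that one of the events $\{uv\in G\}$ and $\{uv\notin G\}$ has mass at most $1/2$. A step leaves it with probability at most $2/p$, so the spectral gap is at most $4/p$.

In the high-dimensional case, take $\lambda\asymp m\log p$ with $d$, $1/\beta$ and $1/\gamma$ bounded. Then $n\gtrsim m^2\log p$ suffices, and the true graph may have on the order of $p$ edges.

\subsection{Limits of shorter moves and smaller samples}\label{sec:lower}
By a \emph{sampler for $\pi$} we mean any Markov chain, reversible or not, with an invariant law whose graph marginal is $\pi$. Its state may include a junction tree. Its mixing time is the first time at which, from every start, the law of the graph is within $1/4$ of $\pi$ in total variation.

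\begin{theorem}\label{thm:lower}
There are constants $c,\kappa'>0$, depending only on $\delta$, with the following property. For every large $p\equiv3\pmod4$ there are two covariance matrices, each with $G^*$ connected and decomposable, $d=11$, $\gamma\ge1/2$ and $M\le2$. For $m=p$, each statement below holds with probability at least $1-2p^{-2}$.
\begin{itemize}
\item[(I)] The first matrix has $\beta\ge cp^{-3}$. Let $\lambda\ge\kappa'\log p$ and $n\ge\kappa'\lambda p^7$. The regrowth sampler has relaxation time at most $48p$. Every sampler for $\pi$ that changes at most $p/100+\omega(G)^2$ edges in a step from $G$ has mixing time at least $e^{c\lambda p}$.
\item[(II)] The second matrix has $\beta\ge c$. Let $\lambda\ge\kappa'p\log p$ and $\kappa'\lambda\le n\le c\lambda p$. Every sampler for $\pi$ whose steps each change only edges at one vertex has mixing time at least $e^{c\lambda}$.
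\end{itemize}
\end{theorem}

The proof is in SM Section~\ref{sm:lower}. Part (I) allows the uniform graph prior with $n$ polynomial in $p$. It covers the samplers of \citet{GG99} and \citet{GT13}, and the single-move sampler of \citet{E22}, whenever they target $\pi$. Part (II) shows that, under (A), the factor $\lambda m$ in \eqref{eq:n} is sharp.

\section{Discussion}
Representing vertices as subtrees makes a long update as easy to describe as a short one. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the length of the update can decide between polynomial and exponential mixing.

The mechanism is not specifically Gaussian. Let $F$ be a positive discrete law with pairwise interactions, such as an Ising model. Let $F_G$ be the $G$-Markov law with the same clique marginals. If no $G^w$ fits $F$ better than $G$, then $F_{G^w}=F_G$ for all $w$, so $F_G$ has all the bivariate marginals of $F$. Then $\log F$ has the same mean under both laws, as does $\log F_G$. The two Kullback--Leibler divergences between them sum to zero, and so $F_G=F$. We have no finite-sample version of this statement, since the number of parameters grows exponentially with clique size.

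Our bounds have two further limitations. As in \citet{YWJ16} and \citet{ZC23}, they concern the regime in which every true edge is detectable. Other methods can estimate the graph in that regime; the point is that a Markov chain with no such help finds it from every start. Also, for a non-decomposable $G^*$ we do not bound the time to move between minimal triangulations. A general bound seems unlikely, because a large $\lambda$ favors triangulations with the fewest edges, and finding one is NP-hard \citep{Y81}. It remains open whether updates of several vertices at once give rapid mixing for all well-conditioned connected decomposable models of bounded degree when $n\ll p$.

\begin{thebibliography}{99}\small
\bibitem[Andersen and Diaconis(2007)]{AD07} Andersen, H. C. and Diaconis, P. (2007). Hit and run as a unifying device. \emph{J. Soc. Fr. Stat.} 148, 5--28.
\bibitem[Auvray and Wehenkel(2008)]{AW08} Auvray, V. and Wehenkel, L. (2008). Learning inclusion-optimal chordal graphs. \emph{Proc. UAI}. arXiv:1206.3236.
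\bibitem[Byrd and Nocedal(1989)]{BN89} Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.} 26, 727--739.
\bibitem[Chang and Zhou(2024)]{CZ24} Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.
\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} 1, 317--366.
\bibitem[Dawid and Lauritzen(1993)]{DL93} Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21, 1272--1317.
\bibitem[Demko et~al.(1984)]{DMS84} Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
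\bibitem[Elmasri(2022)]{E22} Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.
\bibitem[Farber and Jamison(1986)]{FJ86} Farber, M. and Jamison, R. E. (1986). Convexity in graphs and hypergraphs. \emph{SIAM J. Algebraic Discrete Methods} 7, 433--444.
\bibitem[Frydenberg and Lauritzen(1989)]{FL89} Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. \emph{Biometrika} 76, 539--555.
\bibitem[Giudici and Green(1999)]{GG99} Giudici, P. and Green, P. J. (1999). Decomposable graphical Gaussian model determination. \emph{Biometrika} 86, 785--801.
\bibitem[Gower and Richt\'arik(2017)]{GR17} Gower, R. M. and Richt\'arik, P. (2017). Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. \emph{SIAM J. Matrix Anal. Appl.} 38, 1380--1409.
\bibitem[Green and Thomas(2013)]{GT13} Green, P. J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. \emph{Biometrika} 100, 91--110.
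\bibitem[Lauritzen(1996)]{L96} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem[Lee and Cao(2021)]{LC21} Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. \emph{Electron. J. Stat.} 15. arXiv:2004.08102.
\bibitem[Neal(1994)]{N94} Neal, R. M. (1994). An improved acceptance procedure for the hybrid Monte Carlo algorithm. \emph{J. Comput. Phys.} 111, 194--203.
\bibitem[Niu et~al.(2021)]{NPM21} Niu, Y., Pati, D. and Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. \emph{Bernoulli} 27. arXiv:1901.04134.
\bibitem[Olsson et~al.(2022)]{OPR22} Olsson, J., Pavlenko, T. and Rios, F. L. (2022). Sequential sampling of junction trees for decomposable graphs. \emph{Stat. Comput.} 32. arXiv:1806.00584.
\bibitem[Yang et~al.(2016)]{YWJ16} Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.
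\bibitem[Yannakakis(1981)]{Y81} Yannakakis, M. (1981). Computing the minimum fill-in is NP-complete. \emph{SIAM J. Algebraic Discrete Methods} 2, 77--79.
\bibitem[Zhou and Chang(2023)]{ZC23} Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. \emph{Ann. Statist.} 51. arXiv:2101.04084.
\end{thebibliography}

\newpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
Constants implied by $O(\cdot)$ depend only on $\delta$, and $\kappa$ is taken sufficiently large.

\section{Proof of Theorem~\ref{thm:main}}\label{sm:upper}
\subsection{A spectral gap criterion}
The first lemma is an auxiliary-variable analogue of the unimodality criteria of \citet{ZC23} and \citet{CZ24}. It does not require a bound on the number of states reachable in one step.

\begin{lemma}\label{lem:gap}
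Let $(G,\sigma)$ have a joint law on a finite set, with $G\sim\pi$. Let $P$ draw $\sigma$ given $G$, and then a new state given $\sigma$. Suppose that an event $\mathcal O$ and a set of states $\cM$ satisfy
\[
\Pr(\mathcal O\mid\sigma)\le\eta\ \text{ for all }\sigma,\qquad
\Pr(\mathcal O\mid G)\ge\alpha\ \text{ for all }G\notin\cM,
\]
where $0<4\eta\le\alpha$. Then $\pi(\cM^c)\le\eta/\alpha$. Every $\phi$ vanishing on $\cM$ satisfies $\langle\phi,(I-P)\phi\rangle_\pi\ge(\alpha/4)\|\phi\|_\pi^2$.
\end{lemma}

\begin{proof}
The first claim follows from $\alpha\pi(\cM^c)\le\Pr(\mathcal O)\le\eta$. Put $\bar\phi=\E\{\phi(G)\mid\sigma\}$. Since $(x-y)^2\ge x^2/2-y^2$ and $\E\bar\phi^2\le\E\phi^2$,
\[
\langle\phi,(I-P)\phi\rangle_\pi=\E(\phi-\bar\phi)^2
\ge\E\{\mathbf 1_{\mathcal O}(\phi^2/2-\bar\phi^2)\}\ge(\alpha/2-\eta)\,\E\phi^2 .\qedhere
\]
\end{proof}

\subsection{Single-edge posterior ratios}
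Put $\eps_a=15(a\log p/n)^{1/2}$ and $n_S=n+\delta+|S|+1$.

\begin{lemma}\label{lem:data}
Suppose that $n\ge\kappa(m\log p+\gamma^{-2})$, and that (A) or (B) holds. With probability at least $1-2p^{-2}$, all sets $A$ with $|A|\le m$ satisfy
\begin{equation}\label{eq:conc}
(1-\eps_{|A|})\Sigma_A\preceq\hS_A\preceq(1+\eps_{|A|})\Sigma_A .
\end{equation}
On this event, whenever $A=S\cup\{u,v\}$ has at most $m$ elements:
\begin{itemize}
\item[(a)] $|r_{uv|S}-\rho_{uv|S}|\le4\eps_{|A|}\le1/4$;
\item[(b)] $\big|\log B(u,v\mid S)-\tfrac12n_S\,\ell(r_{uv|S})+\lambda\big|\le\lambda/4$, and $n\le n_S\le2n$;
\item[(c)] if $\rho_{uv|S}=0$, then $B(u,v\mid S)\le e^{-\lambda/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The singular values of an $n\times a$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ \citep[Thm.~II.13]{DS01}. Apply this to the whitened data of each set of size $a\le m$, with $x^2=2(a+3)\log p$. The total failure probability is at most $\sum_a2p^ap^{-a-3}\le2p^{-2}$. The remaining term in $\hS_A$ satisfies $I/n\preceq\Sigma_A/(n\gamma)\preceq n^{-1/2}\Sigma_A$. This gives \eqref{eq:conc}.

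(a) Schur complements are monotone and homogeneous. So \eqref{eq:conc} also holds for the $2\times2$ covariance matrices of $(u,v)$ given $S$. Scale the population matrix to unit diagonal. Corresponding entries then differ by at most $\eps=\eps_{|A|}\le1/16$, and the correlations differ by at most $2\eps/(1-\eps)$. Note also that the conditional variances $\hat\sigma^2_{u|S}$ and $\hat\sigma^2_{v|S}$ under $\hS$ lie in $[\gamma/2,2]$.

(b) Let $\chi(x)=\Gamma\{(x+1)/2\}/\Gamma(x/2)$, which lies in $[\sqrt x/2,\sqrt x]$ for $x\ge1$. From \eqref{eq:ml},
\[
B(u,v\mid S)=e^{-\theta}\,\frac{\chi(n+\delta+|S|)}{\chi(\delta+|S|)}\,
\frac{(1-r_{uv|S}^2)^{-n_S/2}}{n\,\hat\sigma_{u|S}\,\hat\sigma_{v|S}} .
\]
Thus $\log B=\frac12n_S\ell(r_{uv|S})-\lambda+O\{\log(p/\gamma)\}$. Under (A), the error is at most $\lambda/4$. The same holds under (B): since $\Sigma$ is block diagonal with blocks of size at most $m$, we have $1\le1/\gamma\le M$.

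(c) Write $r=r_{uv|S}$. By (a) and (b), $\log B\le2nr^2-3\lambda/4$, so it suffices to show $nr^2\le\lambda/8$. Under (A), this follows from $|r|\le4\eps_m$.

Under (B), the entries of $E=\hS_A-\Sigma_A$ are at most $\eps_2$ in absolute value, by \eqref{eq:conc} for pairs. So $\|\Sigma_A^{-1}E\|_\infty\le Mm\eps_2\le1/2$, and hence $\|\hS_A^{-1}\|_\infty\le2M$. Every entry of $\hS_A^{-1}-\Sigma_A^{-1}=-\Sigma_A^{-1}E\hS_A^{-1}$ is then at most $2M^2\eps_2$ in absolute value. The $(u,v)$ entry of $\Sigma_A^{-1}$ is zero, and the diagonal entries of $\hS_A^{-1}$ are at least $1/2$. Hence $|r|\le4M^2\eps_2$ and $nr^2=O(M^4\log p)$, as required.
\end{proof}

\subsection{Every graph outside $\cM$ can be improved}
The hypotheses of Theorem~\ref{thm:main} imply those of Lemma~\ref{lem:data}, and we work on its event. They also imply $n\ge\kappa m^2\log p$ and $4\eps_m\le\beta/2$. Partition $\cV$ into \emph{blocks}: the components of $G^*$ if $m<p$, and the single block $\cV$ if $m=p$. Distinct blocks are independent under $\Sigma$.

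We first bound the constant $L$ of Theorem~\ref{thm:hub} for $\Psi=\hS_U$, where $U$ is a block. Let $\Theta=\Sigma_U^{-1}$ and $\Omega=\hS_U^{-1}$. For $v\in U$, put
\[
x=\Theta e_v/\Theta_{vv}^{1/2},\qquad z=(\Omega-\Theta)e_v/\Theta_{vv}^{1/2}.
\]
The vector $x$ has at most $d+1$ nonzero entries and $x^\top\Sigma_Ux=1$, so $\|x\|_1\le\{(d+1)/\gamma\}^{1/2}$. By \eqref{eq:conc}, the matrix $\Sigma_U^{1/2}\Omega\Sigma_U^{1/2}-I$ has operator norm at most $2\eps_m$. It maps the unit vector $\Sigma_U^{1/2}x$ to $\Sigma_U^{1/2}z$. Hence $\|z\|_1\le2\eps_m(m/\gamma)^{1/2}\le\gamma^{-1/2}$. Since $\hS_{ww}\le2$ and $\Omega_{vv}\ge\Theta_{vv}/2$, we obtain
\begin{equation}\label{eq:L}
L^2\le16(d+1)/\gamma .
\end{equation}

Let $(G,\sigma)$ be as in Proposition~\ref{prop:gibbs}. Let $\mathcal O$ be the event that, in some branch, the current index $j$ has $W_j\le e^{-\lambda/4}\max_iW_i$. Given $\sigma$, a branch $D$ has at most $|D|$ such indices, each of probability at most $e^{-\lambda/4}$. Therefore
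\[
\Pr(\mathcal O\mid\sigma)\le\eta:=pe^{-\lambda/4}.
\]
We claim that $\Pr(\mathcal O\mid G)\ge\alpha:=1/(p\Delta)$ for every $G\notin\cM$ in the support of $\pi$.

Call an edge $uv\in G$ \emph{removable} if $G-uv$ is decomposable. Call it \emph{null} if, in addition, $\rho_{uv|S}=0$ for the set $S$ of common neighbors. If the first edge peeled in some branch is null, then \eqref{eq:W} and Lemma~\ref{lem:data}(c) give $W_{j-1}/W_j\ge e^{\lambda/2}/p\ge e^{\lambda/4}$. So $\mathcal O$ occurs. There are three cases.

\begin{itemize}
\item \emph{$G$ has an edge between two blocks.} Then $m<p$ and $\Delta=m$. Deleting all such edges leaves a disjoint union of induced subgraphs, which is decomposable. By (F1), some edge $uv$ between blocks is removable. By independence, every removable edge between blocks is null. At most $m-1$ edges at $v$ stay within its block. So, with probability at least $1/(pm)$, the sampler selects $v$ and first peels a null edge in the branch of $u$.

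\item \emph{$G$ has no edge between blocks, and omits an edge of $G^*$.} Let $U$ be the block containing that edge. By Lemma~\ref{lem:data}(a), the sample partial correlation of its endpoints given the rest of $U$ is at least $\beta/2$ in absolute value. Theorem~\ref{thm:hub} and \eqref{eq:L} give $v\in U$ such that joining $v$ to all of $U$ lowers $\dev_{\hS}$ by at least
\[
g=\frac{\gamma\beta^2}{128(d+1)} .
\]
Suppose the sampler selects $v$, which has probability $1/p$. The set $U\setminus\{v\}$ is a union of branches. For each such branch $D$, let $g_D=\sum_{i>j}\ell(r_{u_iv|S_i})$. By \eqref{eq:devstep}, $\sum_Dg_D\ge g$, whichever sequences were drawn. Hence some branch has $g_D\ge|D|g/m$. All cliques created in it lie in $U$, so they have at most $m$ vertices. By \eqref{eq:W}, Lemma~\ref{lem:data}(b) and \eqref{eq:n},
\[
\log\frac{W_k}{W_j}\ \ge\ \frac{ng_D}2-|D|\Big(\frac{5\lambda}4+\log p\Big)\ \ge\ |D|\Big(\frac{ng}{2m}-2\lambda\Big)\ \ge\ \lambda .
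\]
So $\mathcal O$ occurs.

\item \emph{$G$ is a triangulation of $G^*$ that is not minimal.} By (F1), some edge $uv\in G\setminus G^*$ is removable. Every removable edge outside $G^*$ is null: by (F2), its common neighbors separate its endpoints in a supergraph of $G^*$, and the global Markov property applies. At most $d$ edges at $v$ belong to $G^*$. So, with probability at least $1/\{p(d+1)\}\ge\alpha$, the sampler selects $v$ and first peels a null edge in the branch of $u$.
\end{itemize}
This proves the claim.

\subsection{Conclusion}
Since $\lambda\ge\kappa\log p$, we have $\eta/\alpha\le p^3e^{-\lambda/4}\le1/(4p)$. So Lemma~\ref{lem:gap} applies, and $\pi(\cM)\ge1-1/p$.

Next we bound $\pi$ from below. A graph $G$ in its support has at most $pm$ edges, so there are at most $p^{2pm}$ such graphs. Along a perfect ordering of the vertices, $\dev_{\hS}(G)$ is a sum of $p$ logarithms of conditional variances, each variance lying in $[\gamma/2,2]$. Building $G$ from the empty graph, \eqref{eq:devstep} and Lemma~\ref{lem:data}(b) give
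\[
-2\lambda pm\ \le\ \log\{\pi(G)/\pi(\emptyset)\}\ \le\ np\log(4/\gamma).
\]
With \eqref{eq:n}, this yields $\pi(G)^{-1/2}\le(4/\gamma)^{np}$.

The restriction $P_0$ of $P$ to $\cM^c$ is positive semidefinite. By Lemma~\ref{lem:gap}, its norm in $L^2(\pi)$ is at most $1-\alpha/4$. So the probability of avoiding $\cM$ for $t$ steps from $G\notin\cM$ is
\begin{equation}\label{eq:final}
(P_0^t\mathbf 1)(G)\le\pi(G)^{-1/2}\|P_0^t\mathbf 1\|_\pi\le(4/\gamma)^{np}e^{-\alpha t/4},
\end{equation}
which is at most $\zeta$ for $t\ge t_\zeta$. This proves (II).

If $G^*$ is decomposable, then $\cM=\{G^*\}$. For any function $\phi$, Lemma~\ref{lem:gap} applied to $\phi-\phi(G^*)$ gives
\[
\operatorname{Var}_\pi\phi\le\|\phi-\phi(G^*)\|_\pi^2\le(4/\alpha)\langle\phi,(I-P)\phi\rangle_\pi .
\]
So the spectral gap is at least $\alpha/4$. As $P$ is positive semidefinite, $\|P^t(G,\cdot)-\pi\|_{\rm TV}$ is at most $\pi(G)^{-1/2}(1-\alpha/4)^t$, and hence at most the right side of \eqref{eq:final}. This proves (I).\qed

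\section{Proof of Theorem~\ref{thm:lower}}\label{sm:lower}
\subsection{The construction}
Let $p=4N+3$ and $a=1/20$. Let $R=I+\xi J$, where $J$ is the adjacency matrix of the path $3$--$1$--$4$--$2$. Here $0\le\xi\le\xi_0$, for a small constant $\xi_0$ that is fixed before $c$ and $\kappa'$. Note that $R_{i,i+1}=0$. Take centered Gaussian variables with
\[
\operatorname{Cov}(Y_{i,t},Y_{i',t'})=R_{ii'}\,a^{|t-t'|},\qquad 1\le i,i'\le4,\quad1\le t,t'\le N .
\]
With $\tau_1=\tau_3=N$, $\tau_2=1$, and independent standard Gaussian noises $\nu_i$, add the three variables
\[
Z_i=a(Y_{i,\tau_i}+Y_{i+1,\tau_i})+(1-2a^2)^{1/2}\nu_i,\qquad i=1,2,3 .
\]
Call the resulting covariance matrix $\Sigma^\xi$. It has unit diagonal and off-diagonal absolute row sums at most $1/2$. Hence $\gamma\ge1/2$, $M\le2$, and all partial correlations are at most $1/2$ in absolute value.

Its inverse is the Kronecker product of $R^{-1}$ with a tridiagonal matrix, plus a rank-one term on each triple $\{Y_{i,\tau_i},Y_{i+1,\tau_i},Z_i\}$. For $\xi=0$, the graph $G_0$ of the inverse consists of four paths, joined end to end by these three triangles. It has maximum degree three, and all its subgraphs are decomposable.

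For $\xi>0$, we have $(R^{-1})_{ii'}=(-\xi)^q\{1+O(\xi)\}$, where $q\le3$ is the distance between $i$ and $i'$ in $J$. So $G^*$ joins $Y_{i,t}$ to $Y_{i',t'}$ whenever $|t-t'|\le1$, and joins each $Z_i$ to two adjacent vertices. No cancellation occurs on the triples, where the rank-one term contributes $a^2/(1-2a^2)$ to an entry of size $O(\xi^2)$. Thus $G^*\supset G_0$ is connected and decomposable, $d=11$, and $\beta$ is at least a constant times $\xi^3$.

Let $\tau(x)$ be the time index of a vertex $x$, with $\tau(Z_i)=\tau_i$. Directly from the definition,
\begin{equation}\label{eq:decay}
|\Sigma^\xi_{xy}|\le a^{|\tau(x)-\tau(y)|},\qquad
|\Sigma^\xi_{xy}-\Sigma^0_{xy}|\le\xi\,a^{|\tau(x)-\tau(y)|}.
\end{equation}
So $\Sigma^\xi-\Sigma^0$ has operator norm $O(\xi)$, and corresponding partial correlations $\rho$ and $\rho^0$ differ by $O(\xi)$. Since $J$ couples only non-consecutive paths, an entry can depend on $\xi$ only if a whole path lies between its two vertices in $G_0$. Hence
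\begin{equation}\label{eq:local}
\Sigma^\xi_{xy}=\Sigma^0_{xy}\quad\text{whenever $x$ and $y$ are within distance $N$ in $G_0$.}
\end{equation}

\subsection{Comparing a graph with $G_0$}
Lemma~\ref{lem:data} applies in both parts, under (B) and (A) respectively, and we work on its event. For a decomposable $G$, put $i=|G_0\setminus G|$ and $j=|G\setminus G_0|$. By (F1), we can pass from $G_0$ to $G_0\cap G$, and on to $G$, in $i+j$ single-edge steps $e=(u,v\mid S)$. Give additions the sign $+$ and deletions the sign $-$. Lemma~\ref{lem:data}(b) yields
\begin{equation}\label{eq:ratio}
\log\frac{\pi(G)}{\pi(G_0)}\le\sum_e\pm\frac{n_S}2\,\ell(r_e)+\frac{5\lambda}4\,i-\frac{3\lambda}4\,j .
\end{equation}
We need three observations.

\emph{Short extensions gain nothing.} Let $i=0$ and $j<N$. Suppose an edge of $G$ joins two vertices at distance $q\ge2$ in $G_0$. With a shortest path in $G_0$, it forms a cycle of length $q+1$. By decomposability, this cycle has at least $q-2$ chords, and none of them is in $G_0$. So $q\le j+1\le N$. By \eqref{eq:local}, every step has $\rho_e=\rho_e^0$, and $\rho_e^0=0$ by (F2). Lemma~\ref{lem:data}(c) gives
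\begin{equation}\label{eq:short}
\pi(G)\le e^{-j\lambda/2}\,\pi(G_0)\qquad(i=0,\ j<N).
\end{equation}

\emph{Deletions are costly.} Suppose $G$ omits an edge $xy$ of $G_0$. Then $G$ is contained in the complete graph less $xy$. By \eqref{eq:dev} and \eqref{eq:devstep}, $\dev_{\Sigma^0}(G)\ge\log\det\Sigma^0+\ell(\rho^0_{xy|\cV\setminus\{x,y\}})$. The last term is at least an absolute constant $c_0>0$, and $\dev_{\Sigma^0}(G_0)=\log\det\Sigma^0$. Therefore
\begin{equation}\label{eq:costly}
\sum_e\pm\ell(\rho_e^0)\le-c_0\qquad(i\ge1).
\end{equation}

\emph{Bottlenecks.} Let $\cA\ni G_0$ have $\pi(\cA)\le1/2$, and suppose that every step leaving $\cA$ lands in $\cB$. Start the sampler from its invariant law conditioned on the graph being $G_0$. Its density with respect to the invariant law is then at most $1/\pi(G_0)$ at all times. It leaves $\cA$ within $t$ steps with probability at most $t\pi(\cB)/\pi(G_0)$. Hence
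\begin{equation}\label{eq:bottle}
\text{mixing time}\ \ge\ \pi(G_0)/\{4\pi(\cB)\}.
\end{equation}

\subsection{Part (I)}
Take $\xi=\xi_0/p$. For large $\kappa'$, Theorem~\ref{thm:main} applies with $\Delta=12$. It gives the relaxation time, and also $\pi(G^*)\ge1-1/p$.

Let $k=\lfloor N/10\rfloor$ and $\cA=\{G:i=0,\ j\le k\}$, which excludes $G^*$. The clique number of any $G\in\cA$ satisfies $\omega(\omega-1)/2\le k+3\omega/2$, so $\omega^2\le4k+16$. As $5k+16+p/100<N$, we may take $\cB=\{G\notin\cA:i+j<N\}$.

By \eqref{eq:short}, the graphs in $\cB$ with $i=0$ have total mass at most
\[
\pi(G_0)\sum_{j>k}p^{2j}e^{-j\lambda/2}\le e^{-k\lambda/4}\pi(G_0).
\]
For those with $i\ge1$, all partial correlations involved are at most $3/4$ in absolute value. By Lemma~\ref{lem:data}(a),
\[
\sum_e|\ell(r_e)-\ell(\rho_e^0)|=O\{N(\xi+\eps_p)\}\le c_0/2
\]
for small $\xi_0$ and large $p$. By \eqref{eq:ratio} and \eqref{eq:costly}, each of these graphs has
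\[
\log\{\pi(G)/\pi(G_0)\}\le-c_0n/4+O(p^2+p\lambda)\le-c_0n/8 .
\]
There are at most $2^{p^2}$ of them. So $\pi(\cB)\le2e^{-k\lambda/4}\pi(G_0)$, and \eqref{eq:bottle} proves (I).

\subsection{Part (II)}
Take $\xi=\xi_0$, and put $\eps=(\log p/n)^{1/2}$, which tends to zero as $p$ grows. Let $\cA=\{G_0\}$. Let $\cB$ consist of the other decomposable graphs that differ from $G_0$ only at one vertex.

We first check that $\pi(G_0)\le1/2$. By \eqref{eq:local},
\[
\dev_{\Sigma^\xi}(G_0)-\dev_{\Sigma^\xi}(G^*)=\log\det\Sigma^0-\log\det\Sigma^\xi=-N\log\det R\ge N\xi_0^2,
\]
since $\det R=1-3\xi^2+\xi^4$. Passing from $G_0$ to $G^*$ takes at most $6p$ additions, each with $|S|\le6$. Lemma~\ref{lem:data} gives
\[
\log\{\pi(G^*)/\pi(G_0)\}\ge\tfrac n2\{N\xi_0^2-O(p\eps)\}-8p\lambda>0,
\]
because $n\ge\kappa'\lambda$.

Now let $G\in\cB$ differ from $G_0$ only at $v$. Then $i\le3$. Each step concerns an edge $uv$, with a different $u$, and its set $S$ consists of neighbors of $u$ in $G_0$. So $|S|\le3$ and $|r_e-\rho_e|=O(\eps)$. By \eqref{eq:decay}, both $\rho_e$ and $\rho_e^0$ are $O(a^{|\tau(u)-\tau(v)|})$, so $\sum_e(|\rho_e|+|\rho_e^0|)=O(1)$. On $[-3/4,3/4]$ we have $|\ell(x)-\ell(y)|=O\{|x-y|(|x|+|y|)\}$. Consequently
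\[
\sum_e|\ell(r_e)-\ell(\rho_e^0)|=O\{\xi_0+\eps+(j+3)\eps^2\},\qquad\sum_e\ell(\rho^0_e)=O(1).
\]
We show that $\log\{\pi(G)/\pi(G_0)\}\le-\lambda/2$ in each of three cases.
\begin{itemize}
\item If $i=0$ and $1\le j<N$, this is \eqref{eq:short}.
\item If $i=0$ and $j\ge N$, the bound \eqref{eq:ratio} is $O(n+j\log p)-3j\lambda/4$. This suffices because $n\le c\lambda p$ with $c$ small.
\item If $i\ge1$, then \eqref{eq:ratio} and \eqref{eq:costly} give $-c_0n/4+4\lambda+O\{(j+3)\log p\}-3j\lambda/4$ for small $\xi_0$. This suffices because $n\ge\kappa'\lambda$.
\end{itemize}
Since $|\cB|\le p2^p$ and $\lambda\ge\kappa'p\log p$, we get $\pi(\cB)\le e^{-\lambda/4}\pi(G_0)$. Now \eqref{eq:bottle} proves (II).\qed

\end{document}
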